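# Short proofs of consistency and corrected asymptotic normality for nonparametric benchmark doses

Claude

*Autonomous unpublished manuscript*

## Summary

A benchmark dose (BMD) can be estimated from quantal data by inverting a linearly interpolated isotonic regression. Piegorsch, Xiong, Bhattacharya and Lin (2012) stated that this estimator is strongly consistent and asymptotically normal. We give a short, self-contained treatment based on Hoeffding's inequality and at most five fitted values. Provided the BMD is unique and the doses become dense near it, we prove their consistency result without its derivative condition or its bound on the number of doses. Their normality statement is false as printed, and we prove a corrected version. This assumes a dose response that is twice differentiable with positive slope at the BMD, comparable group sizes of order $N$, and comparable local dose spacings of order $h$, with $Nh^2\to\infty$ and $Nh^4\to0$. Under these assumptions we determine exactly when the estimator has a normal limit centered at the true BMD.

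**Keywords:** Benchmark analysis; Hoeffding's inequality; isotonic regression; quantal response; strong consistency

## 1. Introduction

### 1.1. Benchmark doses from quantal data

Benchmark analysis asks what exposure raises the probability of an adverse outcome by a prescribed amount over background (Crump, 1984). Let $R(x)$ be that probability at dose $x$, and fix a benchmark response $\pi\in(0,1)$. The BMD is the dose $\xi$ at which the extra risk $\{R(x)-R(0)\}/\{1-R(0)\}$ reaches $\pi$. Equivalently,

$$R(\xi)=\lambda,\qquad \lambda=\pi+(1-\pi)R(0).$$

Piegorsch *et al.* (2012), hereafter 'PXBL', estimate $\xi$ without a parametric model for $R$. Their main theoretical results are their Lemma 2.1, on strong consistency, and their Lemma 2.2, on asymptotic normality.

### 1.2. Earlier large-sample arguments

PXBL sketch their proofs, drawing on the effective-dose theory of Bhattacharya and Kong (2007) and Bhattacharya and Lin (2010). For consistency they control the fitted curve and its inverse uniformly. For normality they argue that the isotonic fit reduces to the raw proportions, condition on the control group, and invoke Theorem 2.3(a) of Bhattacharya and Lin (2010). Lin *et al.* (2015) develop related theory for continuous responses.

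A closely related argument is that of Tang *et al.* (2012, Theorem 3.1 and Proposition 3.4), who obtain normal limits for the fitted values on a sparse grid. They show that all the raw proportions are correctly ordered with probability tending to one, a phenomenon they trace to Kiefer and Wolfowitz (1976). This uses a positive lower bound on the slope over the entire range. Under the local hypotheses of PXBL such an ordering can fail, since $R$ may be flat away from $\xi$.

We avoid the ordering step. A pointwise tail bound shows that the three fitted segments around $\xi$ have nearly the true slope. Positive slopes rule out pooling there, and the same slopes linearize the inverse. No uniform convergence, conditioning or earlier isotonic limit theorem is needed.

The individual tools are familiar. Bounding an isotonic fit through the max–min formula is standard (Zhang, 2002; Chatterjee *et al.*, 2015), and related exponential bounds appear in Yang and Barber (2019) and Mösching and Dümbgen (2020). That an unpooled fitted value equals the raw proportion is classical (Robertson *et al.*, 1988, Ch. 1). Linearizing an estimated quantile goes back to Bahadur (1966). Our contribution is the short route through these tools, together with the corrected limit theorem.

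Section 2 states the results. Section 3 shows by example that Lemma 2.2 of PXBL needs correction, and Section 4 discusses scope. Full proofs are in the Appendix.

## 2. Large-sample benchmark analysis

### 2.1. The isotonic estimator

Throughout, $R$ is a fixed, continuous, non-decreasing risk function with $R(0)<1$, and $\xi>0$ is the unique solution of $R(\xi)=\lambda$. At non-random doses $0=x_1<\dots<x_n$ we observe independent counts $Y_i\sim\mathrm{Bin}(N_i,r_i)$, where $r_i=R(x_i)$. Put $p_i=Y_i/N_i$ and $N=\min_iN_i$. Limits refer to a sequence of such experiments, whose index we suppress.

The binomial likelihood has a unique maximizer among non-decreasing sequences in $[0,1]$, namely

$$\tilde p_i=\max_{u\le i}\,\min_{v\ge i}A_{uv},\qquad A_{uv}=\frac{Y_u+\dots+Y_v}{N_u+\dots+N_v}\tag{2.1}$$

(Ayer *et al.*, 1955). Let $\tilde R$ interpolate the points $(x_i,\tilde p_i)$ linearly. Given an estimate $q$ of $R(0)$, define

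$$\tilde\lambda=\pi+(1-\pi)q,\qquad \tilde\xi=\inf\{x\in(0,x_n]:\tilde R(x)\ge\tilde\lambda\}.\tag{2.2}$$

PXBL define their estimator with $q=\tilde p_1$, but use $q=p_1$ in their Appendix. We cover both choices. The value assigned to $\tilde\xi$ when the set in (2.2) is empty does not affect any result below.

### 2.2. Limit theorems

We say that the doses *become dense near* $\xi$ if every open subinterval of some fixed neighborhood of $\xi$ eventually contains a dose. PXBL leave this design condition tacit. Some such condition is unavoidable, because the data cannot distinguish risk functions that agree at every dose.

**Theorem 2.1**—*For any two doses $x_i<\xi<x_j$, put $\eta=\min\{\lambda-r_i,\ r_j-\lambda\}$. Then*

$$P(x_i<\tilde\xi<x_j)\ge1-9e^{-N\eta^2/2}.\tag{2.3}$$

*Suppose the doses become dense near $\xi$. Then $\tilde\xi\to\xi$ in probability if $N\to\infty$. The convergence is almost sure if $e^{-cN}$ is summable over the sequence of experiments for every $c>0$.*

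Summability holds when the experiments are indexed by $N$, however many doses they have. It also holds when they are indexed by distinct pairs $(n,N)$ obeying the PXBL restriction $n\le M\sqrt{N/\log N}$, since only $O(\sqrt N)$ experiments then share a value of $N$. Thus Theorem 2.1 contains their Lemma 2.1.

For the limiting distribution, define $k$, $h$, $t$ and $\delta>0$ by

$$x_k\le\xi<x_{k+1},\qquad h=x_{k+1}-x_k,\qquad t=\frac{\xi-x_k}{h},\qquad \delta^2=(1-t)^2\frac{N}{N_k}+t^2\frac{N}{N_{k+1}}.$$

Also put

$$Z=(1-t)(p_k-r_k)+t(p_{k+1}-r_{k+1}),\qquad B=(1-t)r_k+tr_{k+1}-\lambda.$$

These are the sampling error and the interpolation error at $\xi$. We write $R^{-1}$ for the local inverse of $R$ near $\xi$.

**Theorem 2.2**—*Suppose that $R$ is twice differentiable at $\xi$, with $b=R'(\xi)>0$. Suppose that $h\to0$, that $x_k-x_{k-1}$ and $x_{k+2}-x_{k+1}$ are of exact order $h$, and that $\max_iN_i/N$ is bounded. If $Nh^2\to\infty$, then with probability tending to one*

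$$\tilde\xi-\xi=\frac{(1-\pi)(q-r_1)-Z-B}{b+o_P(1)},\qquad\text{where } B=\tfrac12R''(\xi)\,t(1-t)h^2+o(h^2).\tag{2.4}$$

*If also $Nh^4\to0$, the following hold.*

*(a) For either choice of $q$,*

$$\frac{\sqrt N\{\tilde\xi-R^{-1}(\tilde\lambda)\}}{\delta}\xrightarrow{L}\mathcal N\!\left(0,\frac{\lambda(1-\lambda)}{b^2}\right).$$

*(b) If $q=p_1$, or $R(0)=0$, or $\sqrt N(r_2-r_1)\to\infty$, then*

$$\frac{\sqrt N(\tilde\xi-\xi)}{\sigma}\xrightarrow{L}\mathcal N(0,1),\qquad \sigma^2=\frac{\lambda(1-\lambda)\delta^2+(1-\pi)^2r_1(1-r_1)N/N_1}{b^2}.$$

*(c) If none of the three conditions in (b) holds, then $\liminf P(\tilde\xi>\xi)<\frac12$. Hence no positive scaling of $\tilde\xi-\xi$, random or not, has a non-degenerate centered normal limit.*

Suppose, as in PXBL, that all spacings are comparable, and let the doses span a fixed range with $\xi$ in its interior. Then $h$ is of order $1/n$, and the rate conditions become $N^{1/4}\ll n\ll N^{1/2}$. The upper restriction is weaker than $n\le M\sqrt{N/\log N}$.

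Part (a) has the limit law intended by PXBL. Its centering is the random dose $R^{-1}(\tilde\lambda)$, which is what conditioning on the control group produces. This equals $\xi$ when $R(0)=0$. Otherwise, centering at $\xi$ brings in the control-group error, as (b) and (c) show. As in PXBL, the factor $\delta$ may also be evaluated at an estimated level; see the end of the Appendix.

## 3. Examples: why corrections are needed

Lemma 2.2 of PXBL asserts, under local smoothness and comparable spacings and group sizes, that

$$\frac{\sqrt N(\tilde\xi-\xi)}{\delta_0(\hat\lambda)}\xrightarrow{L}\mathcal N\!\left(0,\frac{\lambda(1-\lambda)}{[R'(\lambda)]^2}\right)\quad\text{as }N/n^{1/4}\to\infty.\tag{3.1}$$

Here $\hat\lambda=\pi+(1-\pi)p_1$, and $\delta_0(\hat\lambda)=1+s^2$, where $s$ is the relative position of $R^{-1}(\hat\lambda)$ within its dose interval. Evidently $R'(\lambda)$ should read $R'(\xi)$, but the difficulties go beyond this misprint.

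In all the examples below, $n$ is even, $x_i=(i-1)/(n-1)$ and $N_i=N$. Each satisfies the hypotheses of PXBL.

### 3.1. The variance

Take $R(x)=(1+x)/2$ on $[0,1]$, with $\pi=\frac12$ and $N=n^3$. Then $\xi=t=b=r_1=\frac12$ and $\lambda=\frac34$. Since $\sqrt N(r_2-r_1)\to\infty$, Theorem 2.2(b) gives

$$\sqrt N(\tilde\xi-\xi)\xrightarrow{L}\mathcal N(0,5/8).$$

However, $\delta_0(\hat\lambda)\to5/4$ in probability, so (3.1) predicts variance $75/64$. Replacing $\delta_0$ by $\delta$ would give $3/8$, which still omits the contribution of the control group.

### 3.2. The number of doses

With too few doses, bias dominates. Take $R(x)=x^2$, $\pi=\frac14$ and $N=n^5$. Then $B=h^2/4$, and (2.4) gives $\sqrt N(\tilde\xi-\xi)\to-\infty$ in probability.

With too many doses, the scaling is wrong. Take $R(x)=x$, $\pi=\frac12$ and $N=n$, so that $\tilde\lambda=\xi=\frac12$. Fix $a>0$, and let $x_i,\dots,x_v$ be the doses in $[\xi-2a/\sqrt N,\ \xi-a/\sqrt N]$. Their number $\ell$ tends to infinity. By (2.1), $\tilde p_i\le\max_{u\le i}A_{uv}$. Each of these averages pools at least $\ell$ groups and has mean at most $\xi-a/\sqrt N$. Hoeffding's inequality, stated in the Appendix, therefore gives

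$$P(\tilde p_i\ge\tilde\lambda)\le\sum_{m\ge\ell}e^{-2ma^2}\to0.$$

So $\tilde\xi>\xi-2a/\sqrt N$ with probability tending to one. The upper bound is symmetric, and hence $\sqrt N(\tilde\xi-\xi)\to0$ in probability.

### 3.3. Pooling at the control dose

Consider the log-probit model $R(x)=\gamma_0+(1-\gamma_0)\Phi(\beta_0+\beta_1\ln x)$, with $0<\gamma_0<1$, $\beta_1>0$ and $\xi<1$. This family appears in the simulations of PXBL. Take $N=n^3$ and $q=\tilde p_1$. Since $R(x)-R(0)=o(x^2)$ as $x\downarrow0$, we have $\sqrt N(r_2-r_1)\to0$. Theorem 2.2(c) applies, so no change of normalizing factor can rescue (3.1).

## 4. Discussion

Theorem 2.1 proves the consistency claim of PXBL in a stronger form. Their normality claim cannot be proved as printed, and Theorem 2.2 replaces it. The examples show that neither rate condition can simply be dropped. Part (c) shows that, under the theorem's assumptions, the condition in (b) is necessary as well as sufficient.

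The choice of background estimate matters. Using the raw control proportion in (2.2) gives asymptotic normality with no shape assumption near zero beyond monotonicity. Using the isotonic value requires either zero background risk or enough separation between the first two dose groups.

We do not treat the boundary case $Nh^2\to c\in(0,\infty)$, for which Tang *et al.* (2012) find a non-Gaussian limit in a related model. Nor do we make any claim about bootstrap confidence limits.

## Appendix

We use Hoeffding's (1963) inequality: if $A$ is the average of $m$ independent variables with values in $[0,1]$, then $P(A-EA\ge\varepsilon)$ and $P(A-EA\le-\varepsilon)$ are each at most $e^{-2m\varepsilon^2}$.

**Lemma A.1**—*(i) For every $i$ and $\varepsilon>0$, $P(|\tilde p_i-r_i|\ge\varepsilon)\le3e^{-2N\varepsilon^2}$.*

*(ii) If $\tilde p_i$ is tied with no adjacent fitted value, then $\tilde p_i=p_i$.*

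*Proof.* (i) By (2.1),

$$\min_{v\ge i}A_{iv}\le\tilde p_i\le\max_{u\le i}A_{ui}.$$

The average $A_{ui}$ pools $m=i-u+1$ groups, hence at least $mN$ Bernoulli variables, and its mean is at most $r_i$. With $\rho=e^{-2N\varepsilon^2}$, Hoeffding's inequality gives

$$P(\tilde p_i\ge r_i+\varepsilon)\le\sum_{m\ge1}\rho^m=\frac{\rho}{1-\rho}.$$

The lower tail is symmetric, and $\min\{1,\,2\rho/(1-\rho)\}\le3\rho$.

(ii) Otherwise, moving $\tilde p_i$ slightly toward $p_i$ would preserve the ordering and increase the likelihood. ∎

The bound in (i) also holds for $p_i$, directly by Hoeffding's inequality, so it applies to either choice of $q$. In particular, $q-r_1$ and $\tilde p_i-r_i$ are $O_P(N^{-1/2})$ along any non-random sequence of indices $i$.

### Proof of Theorem 2.1

Uniqueness of $\xi$ gives $\eta>0$. By Lemma A.1(i), outside an event of probability at most $9e^{-N\eta^2/2}$, the errors $|q-r_1|$, $|\tilde p_i-r_i|$ and $|\tilde p_j-r_j|$ are all less than $\eta/2$. Then

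$$\tilde p_i<\lambda-\eta/2<\tilde\lambda<\lambda+\eta/2<\tilde p_j.$$

Since $\tilde R$ is continuous and non-decreasing, $x_i<\tilde\xi<x_j$. This proves (2.3).

Fix a small $\varepsilon>0$. Eventually there are doses $x_i\in(\xi-\varepsilon,\xi-\varepsilon/2)$ and $x_j\in(\xi+\varepsilon/2,\xi+\varepsilon)$. For these,

$$\eta\ge\eta_\varepsilon:=\min\{\lambda-R(\xi-\varepsilon/2),\ R(\xi+\varepsilon/2)-\lambda\}>0.$$

So $P(|\tilde\xi-\xi|\ge\varepsilon)\le9e^{-N\eta_\varepsilon^2/2}$. This gives convergence in probability. The Borel–Cantelli lemma gives almost sure convergence, whatever the dependence between experiments. ∎

### Proof of Theorem 2.2

*The expansion.* Since $N^{-1/2}=o(h)$, Lemma A.1(i) and differentiability at $\xi$ give

$$\tilde\lambda=\lambda+o_P(h),\qquad \tilde p_j=\lambda+b(x_j-\xi)+o_P(h)\quad(j=k-1,\dots,k+2).$$

The three spacings involved are of exact order $h$. Hence all three slopes of $\tilde R$ on $[x_{k-1},x_{k+2}]$ are $b+o_P(1)$, and with probability tending to one

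$$\tilde p_{k-1}<\tilde p_k<\tilde p_{k+1}<\tilde p_{k+2}\qquad\text{and}\qquad\tilde p_{k-1}<\tilde\lambda<\tilde p_{k+2}.$$

By Lemma A.1(ii), the first chain gives $\tilde p_k=p_k$ and $\tilde p_{k+1}=p_{k+1}$, so $\tilde R(\xi)=\lambda+B+Z$. The second chain places $\tilde\xi$ in $[x_{k-1},x_{k+2}]$, with $\tilde R(\tilde\xi)=\tilde\lambda$. A chord of $\tilde R$ within this interval has as its slope a weighted average of the three slopes. Therefore

$$\{b+o_P(1)\}(\tilde\xi-\xi)=\tilde\lambda-\tilde R(\xi)=(1-\pi)(q-r_1)-Z-B.$$

Taylor's formula at $\xi$, with $x_k-\xi=-th$ and $x_{k+1}-\xi=(1-t)h$, gives the stated form of $B$. This proves (2.4).

Now assume $Nh^4\to0$. Then $\sqrt N B\to0$, while $q-r_1$ and $Z$ are $O_P(N^{-1/2})$. So

$$b\sqrt N(\tilde\xi-\xi)=\sqrt N\{(1-\pi)(q-r_1)-Z\}+o_P(1).\tag{A.1}$$

*Part (a).* Differentiability of $R^{-1}$ at $\lambda$ gives

$$b\sqrt N\{R^{-1}(\tilde\lambda)-\xi\}=\sqrt N(1-\pi)(q-r_1)+o_P(1).$$

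Subtracting this from (A.1) leaves $-\sqrt NZ+o_P(1)$. Now $\sqrt NZ$ is a sum of independent centered terms, each bounded by $N^{-1/2}$. Its variance is $\lambda(1-\lambda)\delta^2+o(1)$, and $1\ge\delta^2\ge N/(2\max_iN_i)$ is bounded away from zero. Lindeberg's central limit theorem gives (a).

*Part (b).* Each of the three conditions ensures that $q=p_1$ with probability tending to one. Indeed, if $R(0)=0$, then $0\le\tilde p_1\le p_1=0$ almost surely. If $\sqrt N(r_2-r_1)\to\infty$, then Lemma A.1(i) gives $P(\tilde p_1<\tilde p_2)\to1$, and Lemma A.1(ii) applies.

With $q=p_1$, the leading term in (A.1) is again a sum of independent centered terms bounded by $N^{-1/2}$, since $k>1$. Its variance is $b^2\sigma^2+o(1)$. Lindeberg's theorem gives (b).

*Part (c).* Here $q=\tilde p_1$, $0<r_1<1$, and $\sqrt N(r_2-r_1)$ is bounded along a subsequence. Pass to a further subsequence on which this quantity, $\delta$, $N/N_1$ and $N/N_2$ all converge. Then $w=N_2/(N_1+N_2)$ tends to some $w_0>0$.

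Since $r_2\to r_1<\lambda$ and $r_k\to\lambda$, eventually $k>2$. Hence $\sqrt N(p_1-r_1,\ p_2-r_1,\ Z)$ converges in law to a vector $(G_1,G_2,G_3)$ of independent non-degenerate normal variables, with $G_1$ and $G_3$ centered. By (2.1),

$$\tilde p_1\le\min(A_{11},A_{12})=p_1-w(p_1-p_2)^+.$$

By (A.1), therefore, $b\sqrt N(\tilde\xi-\xi)$ is bounded above by variables converging in law to

$$V=U-(1-\pi)w_0(G_1-G_2)^+,\qquad U=(1-\pi)G_1-G_3.$$

We have $V\le U$. The event $\{V<0<U\}$ has positive probability, since it corresponds to a non-empty open subset of $\mathbb R^3$. Along the subsequence, it follows that

$$\limsup P(\tilde\xi>\xi)\le P(V\ge0)<P(U\ge0)=\tfrac12.$$

A non-degenerate centered normal limit under any positive scaling would force $P(\tilde\xi>\xi)\to\frac12$. This proves (c). ∎

*Evaluating $\delta$ at an estimated level.* Define $\delta(x)$ by the formula for $\delta$, with $x$ in place of $\xi$. The function $\delta^2(x)$ is continuous across the doses, taking the value $N/N_i$ at $x_i$. It has Lipschitz constant $O(1/h)$ on $[x_{k-1},x_{k+2}]$. Since $R^{-1}(\hat\lambda)-\xi=O_P(N^{-1/2})=o_P(h)$, we have $\delta(R^{-1}(\hat\lambda))/\delta\to1$ in probability. Parts (a) and (b) thus remain valid with $\delta(R^{-1}(\hat\lambda))$ in place of $\delta$.
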